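# Root-n estimation in generalized varying coefficient partially linear measurement error models with rough calibration functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider generalized varying coefficient partially linear models in which a linear covariate $\xi(V)$, a function of a $q$-dimensional ancillary variable, is observed with additive error. The error is independent of the other variables and has finite variance, but its law is unknown. The covariates are bounded, the design is nondegenerate, and the varying coefficients have Hölder order above one. Let the inverse link have Hölder order $k\ge2$ and let $\xi$ have order $s$. We construct an estimator of the parametric part that is root-$n$ consistent when $2s(k-1)\ge q$. Under strict inequality it is asymptotically normal, and a penalized version has the oracle property. For an infinitely differentiable link, every $s>0$ therefore suffices, in every dimension. We prove two converses for scalar $\xi$. For each $k$ there is a link for which the threshold cannot be lowered. For the logit, probit and complementary log-log links, a concave modulus of continuity for $\xi$ permits uniform root-$n$ estimation if and only if it is bounded by a positive power.

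**Keywords** Ancillary variables · Corrected score · Generated regressors · Higher-order orthogonality · Minimax lower bound · SCAD · Varying coefficient models

## 1 Introduction

In a generalized varying coefficient partially linear model (Li and Liang 2008), a known link connects the mean response to an index with both constant and varying coefficients. Zhou and Liang (2009) allowed some of the linear covariates to be error prone, in the case of the identity link. Such a covariate is an unknown function $\xi(V)$ of an ancillary variable, and it is calibrated by regressing its surrogate on $V$.

Zhang et al. (2017) extended this to general links. Their Theorem 1 gives root-$n$ asymptotic normality of a calibrated quasi-likelihood estimator, and their oracle property builds on it. They take $V$ scalar and $\xi$ twice differentiable, and the calibration must be undersmoothed.

General results on two-step estimation relax such requirements to a limited extent. Orthogonal moments (Chernozhukov et al. 2018; Escanciano and Pérez-Izquierdo 2023) leave a quadratic remainder. They typically need a first-step error $o(n^{-1/4})$, which means $s>q/2$ for a function of $q$ variables with Hölder order $s$. Higher-order influence functions reach $s>q/4$ for quadratic functionals (Robins et al. 2008). Chernozhukov and Shi (2026) remove bias to any order, provided a learned working space reproduces the first-step error. Bonhomme et al. (2024, 2026) do so for likelihood models and for finite-dimensional nuisance parameters. Escanciano and Terschuur (2026) show that, with continuous covariates and an otherwise unrestricted law, a pointwise quadratic bias has no exact correction of finite variance.

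The model of Zhang et al. (2017) does restrict the law, because the measurement error is independent of the other variables. The idea of turning such a restriction into higher-order orthogonality is due to Mackey et al. (2018) and Jin et al. (2025), whose work is closest to ours. They treat the partially linear model with non-Gaussian treatment noise. We also use the corrected-score principle of Stefanski (1989). Response-weighted moments were used to recover error moments by Hausman et al. (1991) for polynomial regression, and by Evdokimov and Zeleneev (2024) for errors with shrinking variance.

In this article we determine how rough $\xi$ may be. We assume bounded covariates, a nondegenerate design, finite second moments, and varying coefficients of Hölder order above one. There are three contributions.

1. If the inverse link has Hölder order $k\ge2$, any bounded calibration with $L^k$ error $o_P(n^{-1/(2k)})$ yields root-$n$ normality and the oracle property. The error law is unknown and may be Gaussian.
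2. If $V$ has a density bounded above and below, root-$n$ estimation is possible when $2s(k-1)\ge q$. For an infinitely differentiable link, one estimator achieves it for all $s>0$.
3. For scalar $\xi$, the threshold is sharp for a suitable link of each order $k$. For the three standard binary links, no concave modulus weaker than every Hölder modulus suffices.

The main difficulty is that a corrected score depends on the error law. Calibration residuals mix the measurement error with the calibration error, so they give a biased estimate of that law. We use the response to separate the two, through equations whose bias is also of order $k$. Trigonometric functions take the place of polynomials, so second moments suffice for every $k$.

Section 2 gives the estimator and the variable selection procedure. Section 3 gives the lower bounds. All proofs are in the Appendix. We do not treat tests for the nonparametric components.

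## 2 Estimation and variable selection for parametric components

Let $S=(U,V,W,X)$, with $U\in[0,1]$, $W\in\mathbb R^r$ and $X\in\mathbb R^p$. With $\mu$ the known inverse link, the model is
$$E(Y\mid S)=\mu(Z),\qquad Z=\beta^T\xi(V)+\theta^TW+\alpha(U)^TX, \tag{1}$$
$$\eta=\xi(V)+e\in\mathbb R^d, \tag{2}$$
where $e$ has mean zero and is independent of $(Y,S)$. We observe $n$ independent copies of $(Y,\eta,S)$. Put
$$\gamma=(\beta^T,\theta^T)^T,\qquad Q=(\xi(V)^T,W^T)^T,\qquad \varepsilon=\beta^Te.$$
The sample is split into three folds $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of equal size, discarding at most two observations. Any estimate below that is not uniquely defined is set to zero.

### 2.1 Covariate calibration

A function is $s$-Hölder with norm at most $C$ if its derivatives up to order $\lceil s\rceil-1$ are bounded by $C$, and those of top order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $C$. We use the following conditions, in which $C_0\ge1$.

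- **(C1)** $\mu'>0$ on $\mathbb R$, and $\mu$ is $k$-Hölder on compact intervals for a real number $k\ge2$.
- **(C2)** $|\gamma|$, $|\xi|$, $|W|$, $|X|$, $E(Y^2\mid S)$ and $E|e|^2$ are at most $C_0$.
- **(C3)** $U$ has a density between $1/C_0$ and $C_0$. The function $\alpha$ is $s_\alpha$-Hölder with norm at most $C_0$, where $1<s_\alpha\le2$.
- **(C4)** $E(XX^T\mid U)\succeq I/C_0$, and $E\{b^TQ+\phi(U)^TX\}^2\ge|b|^2/C_0$ for all vectors $b$ and functions $\phi$.
- **(C5)** $V$ has a density on $[0,1]^q$ between $1/C_0$ and $C_0$. The function $\xi$ is $s$-Hölder with norm at most $C_0$, where $s>0$.

Condition (C1) holds for every $k$ for the logit, probit, complementary log-log and log links. Condition (C4) ensures identification. Condition (C5) is not needed in Theorems 1 and 3, where $V$ may take values in any measurable space.

The boundedness in (C2) is not assumed by Zhang et al. (2017). Discarding observations with $S$ outside a fixed set preserves (1) and (2), so it is enough that the conditions hold for the retained observations.

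For a fixed link, let $\mathcal P(s,s_\alpha,C_0)$ be the class of laws satisfying (1), (2) and (C2)–(C5).

Let $\hat\xi$ be any estimator computed from $\mathcal D_1$ with $|\hat\xi|\le C_0$, and define
$$\mathcal R_n=\int|\hat\xi-\xi|^k\,dP_V.$$

Under (C5) we use the following median-of-means version. Divide $\mathcal D_1$ into $K$ blocks of nearly equal size, where $K>k$ is a fixed odd integer. Divide $[0,1]^q$ into cubes of side $h=1/\lceil n^{1/(2s+q)}\rceil$. In each block and cube, fit a polynomial of degree $\lceil s\rceil-1$ to $\eta$ by least squares. Take the coordinatewise median of the $K$ fits, and project it onto the ball of radius $C_0$.

**Proposition 1** *Under (C2) and (C5), this estimator satisfies $E\mathcal R_n\le Cn^{-sk/(2s+q)}$, uniformly in the law.*

### 2.2 Corrected-score-based estimation

Fix $\nu$ with $1/(2s_\alpha)<\nu<1/2$. Divide $[0,1]$ into $J=\lceil n^\nu\rceil$ equal bins $I_1,\dots,I_J$, and write $j(U)$ for the index of the bin containing $U$. Put
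$$B=\big(X^T,\{JU-j(U)+1\}X^T\big)^T,\qquad \hat Q=(\hat\xi(V)^T,W^T)^T,\qquad Q^\eta=(\eta^T,W^T)^T.$$

We first compute a pilot $(\tilde\gamma,\tilde a_1,\dots,\tilde a_J)$ by maximizing the concave function
$$\sum_{\mathcal D_2}\Big\{Yz-\int_0^z\mu(x)\,dx\Big\},\qquad z=b^T\hat Q+a_{j(U)}^TB, \tag{3}$$
over $(b,a_1,\dots,a_J)$. The pilot index is $\tilde Z=\tilde\gamma^T\hat Q+\tilde a_{j(U)}^TB$.

Next we construct the correction. Let $N=\lceil k\rceil-1$, and define continuous functions $c_0,\dots,c_{N-1}$ by
$$\Big\{\sum_{l=1}^N\frac{\mu^{(l)}(z)}{l!}x^l\Big\}\Big\{\sum_{l=0}^{N-1}c_l(z)x^l\Big\}=x+O(x^{N+1}). \tag{4}$$
Thus $c_0=1/\mu'$, and the second factor approximates the reciprocal of the secant slope of $\mu$.

Let $L=\lfloor N/2\rfloor$, $M=2L+1\ge N$ and $t=1/(MC_0^{3/2})$. The space
$$\mathcal F=\operatorname{span}\{1,\ x,\ \cos(ltx),\ \sin(ltx):1\le l\le L\}$$
is the solution space of a linear differential equation of order $M+1$ with constant coefficients. It therefore has a basis $f_0,\dots,f_M$ with $f_i(x)=x^i+O(x^{M+1})$, and $f_0=1$, $f_1=x$. Set $f_i=0$ for $i>M$. For $\kappa=(\kappa_2,\dots,\kappa_M)$, define
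$$H_i(x;\kappa)=f_i(x)+\sum_{l=2}^M\kappa_lf_i^{(l)}(x),$$
$$\psi_i(y,z,x;\kappa)=\{y-\mu(z)\}\sum_{l=0}^{N-1}c_l(z)H_{l+i-1}(x;\kappa)-H_i(x;\kappa),\qquad 1\le i\le M. \tag{5}$$

Fix a positive, locally Lipschitz weight function $w$, for example $w=1$. Evaluate each $\psi_i$ at $(Y,\tilde Z,R;\kappa)$, where $R=b^TQ^\eta+a_{j(U)}^TB-\tilde Z$. Then solve
$$\sum_{\mathcal D_3}w(\tilde Z)\hat Q\psi_1=0,\qquad \sum_{\mathcal D_3}\psi_i=0\ \ (2\le i\le M),\qquad \sum_{\mathcal D_3}1\{U\in I_j\}w(\tilde Z)B\psi_1=0\ \ (j\le J) \tag{6}$$
for $(b,\kappa,a_1,\dots,a_J)$.

We take the root nearest, in maximum norm, to $(\tilde\gamma,\tilde\kappa,\tilde a_1,\dots,\tilde a_J)$. To define $\tilde\kappa$, let $\bar f_l$ be the average of $f_l[\tilde\beta^T\{\eta-\hat\xi(V)\}]$ over $\mathcal D_2$, and put
$$\tilde Tf=f+\sum_{l=2}^M\bar f_l\,f^{(l)}/l!\quad(f\in\mathcal F),\qquad \tilde\kappa_l=(\tilde T^{-1}f_l)(0)/l!.$$
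Finally, rotate the folds cyclically, and let $\hat\gamma$ be the average of the three values of $b$.

We need some notation for the limit. Let $Tf(x)=Ef(x+\varepsilon)$, which is invertible on $\mathcal F$ by Lemma A.1. Put $\kappa_l^*=(T^{-1}f_l)(0)/l!$ and $\psi=\psi_1(Y,Z,\varepsilon;\kappa^*)$. With $w=w(Z)$ and $A^{\otimes2}=AA^T$, define
$$\check Q=Q-E(wQX^T\mid U)\,E(wXX^T\mid U)^{-1}X,$$
$$\Sigma=E(w\check Q^{\otimes2}),\qquad \Omega=\Sigma^{-1}E(w^2\psi^2\check Q^{\otimes2})\Sigma^{-1}.$$
Let $\hat\Omega$ be the sample version of $\Omega$ on $\mathcal D_3$. In it, $w$ is replaced by $w(\tilde Z)$, $\psi$ by the fitted $\psi_1$, and $\check Q$ by the residual of the $w(\tilde Z)$-weighted regression of $\hat Q$ on $B$ within each bin.

**Theorem 1** *Assume (C1)–(C4).*

*(a) If $\mathcal R_n=O_P(n^{-1/2})$, then $\hat\gamma-\gamma=O_P(n^{-1/2})$. This also holds along any sequence of laws satisfying the conditions with the same constants.*

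*(b) If $\mathcal R_n=o_P(n^{-1/2})$, then $\sqrt n(\hat\gamma-\gamma)\xrightarrow{\mathcal L}N(0,\Omega)$ and $\hat\Omega\xrightarrow{P}\Omega$. The matrix $\Omega$ is positive definite if $\operatorname{Var}(Y\mid S)>0$ almost surely.*

Call an estimator $\hat\gamma$ *root-$n$ consistent over* a class $\mathcal P$ if
$$\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P}P(\sqrt n|\hat\gamma-\gamma|>A)=0.$$

**Theorem 2** *Assume (C1), and use the calibration of Proposition 1.*

*(a) If $2s(k-1)\ge q$, then $\hat\gamma$ is root-$n$ consistent over $\mathcal P(s,s_\alpha,C_0)$. If $2s(k-1)>q$, the conclusions of Theorem 1(b) hold at every law in this class.*

*(b) If $\mu$ is infinitely differentiable, there is a single estimator that is root-$n$ consistent over $\mathcal P(s,s_\alpha,C_0)$ for all $s>0$, $s_\alpha\in(1,2]$ and $C_0$.*

**Remark 1** Zhang et al. (2017) assume that the link has three continuous derivatives, so $k=3$ is available. For scalar $V$, Theorem 2 then gives normality for $s>1/4$, in place of two derivatives. In this case
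$$\psi_1=\{y-\mu(z)\}\Big\{\frac1{\mu'(z)}-\frac{\mu''(z)\,x}{2\mu'(z)^2}\Big\}-x,$$
and the equations for $(b,a_1,\dots,a_J)$ are linear. For their logistic examples, every $s>0$ is allowed. The calibration is not undersmoothed, and no conditional moment of the covariates has to be smooth.

**Remark 2** We make no efficiency claim. The covariance $\Omega$ depends on $k$, $t$ and $w$. When $\xi$ is smooth, it may exceed that of the calibrated quasi-likelihood estimator.

*Choice of tuning parameters.* For a smooth link and a known lower bound $s$, any $k\ge2$ with $k>1+q/(2s)$ gives normality. The bins for $\alpha$ are still undersmoothed; $J\approx n^{1/3}$ is admissible when $s_\alpha=2$.

### 2.3 Penalized variable selection

We apply the least squares approximation of Wang and Leng (2007) with the SCAD penalty $p_\lambda$ of Fan and Li (2001). This penalty is nondecreasing, equals $\lambda x$ on $[0,\lambda]$, and is a constant of order $\lambda^2$ beyond $3.7\lambda$. Let $\hat\gamma_\lambda$ be a global minimizer of
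$$\tfrac12(b-\hat\gamma)^T\hat\Omega^{-1}(b-\hat\gamma)+\sum_lp_\lambda(|b_l|), \tag{7}$$
and let $\mathcal A=\{l:\gamma_l\ne0\}$.

**Theorem 3** *Assume the conditions of Theorem 1(b) and $\operatorname{Var}(Y\mid S)>0$ almost surely. Let $\lambda\to0$ and $\sqrt n\lambda\to\infty$. Then $\hat\gamma_\lambda$ has support $\mathcal A$ with probability tending to one, and*
$$\sqrt n(\hat\gamma_\lambda-\gamma)_{\mathcal A}\xrightarrow{\mathcal L}N\big(0,\{(\Omega^{-1})_{\mathcal{AA}}\}^{-1}\big).$$
*This covariance is no larger than the one given by Theorem 1, with the same $k,t,w$, when the inactive covariates are deleted in advance.*

## 3 Lower bounds for parametric components

In this section $d=1$, and $C_0$ is sufficiently large in terms of $r$ and $p$.

### 3.1 Links of finite smoothness

**Theorem 4** *For every $k\ge2$ there is a link satisfying (C1) with the following property. If $2s(k-1)<q$, then for some $\zeta_0>0$,*
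$$\liminf_{n\to\infty}\ \inf_{\hat\beta}\ \sup_{P\in\mathcal P(s,s_\alpha,C_0)}P\big(|\hat\beta-\beta|\ge n^{-1/2+\zeta_0}\big)\ge\tfrac12 .$$
*This remains true if $Y$ is binary, $e$ is standard normal, $V$ is uniform, and $\theta$ and $\alpha$ are known.*

For this link, root-$n$ estimation over $\mathcal P(s,s_\alpha,C_0)$ is therefore possible if and only if $2s(k-1)\ge q$.

### 3.2 Standard binary links

Let $\omega$ be continuous, concave and nondecreasing, with $\omega(0)=0$. Define $\mathcal P_\omega$ like $\mathcal P(s,s_\alpha,C_0)$, with the Hölder condition on $\xi$ replaced by $|\xi(v)-\xi(v')|\le\omega(|v-v'|)$.

**Theorem 5** *For the logit, probit or complementary log-log link, an estimator of $\beta$ that is root-$n$ consistent over $\mathcal P_\omega$ exists if and only if $\omega(x)=O(x^s)$ as $x\to0$ for some $s>0$.*

**Remark 3** Both theorems are worst-case statements over the class, and their least favorable laws have no intercept. Theorem 4 concerns one link of each order, not every link. The proof of Theorem 5 uses an error density with polynomial tails. We do not claim that theorem under exponential moments, where the logit link has exact instrumental moment conditions (Buzas 1997; Huang and Wang 2001).

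## Appendix: Proofs

In A.1–A.3, constants $C$ do not depend on $n$, $j$ or the law.

### A.1 Two lemmas

**Lemma A.1** *Assume (C1)–(C3).*

*(i) $T$ has a bounded inverse on $\mathcal F$, and $T^{-1}f_i=H_i(\cdot\,;\kappa^*)$. The matrix $\Xi=(Ef_i^{(l)}(\varepsilon))_{2\le i,l\le M}$ has a bounded inverse.*

*(ii) If $z$ and $u$ are bounded functions of $S$ and $\Delta=Z-z$, then*
$$\big|E\{\psi_i(Y,z,\varepsilon+\Delta+u;\kappa^*)\mid S\}\big|\le C(|\Delta|^k+|u|),\qquad 1\le i\le M.$$

*Proof* The operator $T$ fixes $1$ and $x$. On the span of $\cos(ltx)$ and $\sin(ltx)$ it is a rotation times a dilation. The dilation factor is at least
$$E\cos(lt\varepsilon)\ge1-L^2t^2C_0^3/2\ge1/2.$$
So $T^{-1}$ is bounded.

For $f\in\mathcal F$,
$$f(x+y)=\sum_{l=0}^Mf^{(l)}(x)f_l(y)/l!, \tag{8}$$
because both sides lie in $\mathcal F$ as functions of $y$ and have the same derivatives at $y=0$ up to order $M$. The operator $T^{-1}$ commutes with translations. Applying it in $y$ and setting $y=0$ gives $T^{-1}f=f+\sum_{l\ge2}\kappa_l^*f^{(l)}$.

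By (8), also $Tf_i=\sum_lEf_i^{(l)}(\varepsilon)f_l/l!$. Since $T$ fixes $f_0$ and $f_1$, its matrix is block triangular, and $\Xi$ is a diagonal block up to factorial factors. This proves (i).

By (i) and the independence of $e$ and $(Y,S)$, the expectation in (ii) equals
$$\{\mu(z+\Delta)-\mu(z)\}\sum_lc_l(z)f_{l+i-1}(\Delta+u)-f_i(\Delta+u).$$
For every index $l$ that occurs, including $l>M$, we have $f_l(\Delta+u)=\Delta^l+O(|\Delta|^{M+1}+|u|)$. Moreover $M+1\ge N+1\ge k$. Up to the permitted error, the expectation is therefore
$$\Delta^{i-1}\Big[\{\mu(z+\Delta)-\mu(z)\}\sum_lc_l(z)\Delta^l-\Delta\Big].$$
The bracket is $O(|\Delta|^k)$ by (C1) and (4). ∎

The next lemma handles both (3) and (6). It is similar in spirit to fixed-effects expansions for panel data (Hahn and Newey 2004).

For the fold in use, let $\mathbb P_j\phi$ be the average of $J1\{U\in I_j\}\phi$, and let $P_j\phi$ be its expectation given the earlier folds. Write $\operatorname{av}$ for the average over $j$.

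Let $F=(F^1,F^2)$ depend on one observation, on the earlier folds, and on a parameter $x=(\tau,a)$ of fixed dimension. Assume that $F$ is continuously differentiable in $x$, and that $F^1,F^2$ have the dimensions of $\tau,a$. Consider the system
$$\operatorname{av}\mathbb P_jF^1(\tau,a_j)=0,\qquad \mathbb P_jF^2(\tau,a_j)=0\quad(j\le J). \tag{9}$$
Fix targets $x_j^*=(\tau^*,a_j^*)$. On $\{U\in I_j\}$, let $F_*$ and $\dot F_*$ be the value and the Jacobian of $F$ at $x_j^*$. Put
$$m_j=|P_jF_*|,\qquad A_j=-P_j\dot F_*,\qquad \Pi_j=A_j^{12}(A_j^{22})^{-1},\qquad \Lambda=\operatorname{av}(A_j^{11}-\Pi_jA_j^{21}),$$
where superscripts denote blocks.

**Lemma A.2** *Suppose that $\max_jm_j=o_P(1)$ and that, with probability tending to one, the following hold for all $j$.*

*(i) For some $G$ with $P_jG^2\le C$, we have $|F_*|+|\dot F_*|\le G$. Also $|\dot F(x_j^*+u)-\dot F_*|\le\min(G,G^2|u|)$ for $U\in I_j$ and $|u|\le1$.*

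*(ii) $|(A_j^{22})^{-1}|+|\Lambda^{-1}|\le C$.*

*Then there is a constant $\rho>0$ such that, with probability tending to one, (9) has exactly one root with $\delta_j:=|(\hat\tau,\hat a_j)-x_j^*|\le\rho$ for all $j$. This root satisfies*
$$\max_j\delta_j=o_P(1),\qquad \operatorname{av}\delta_j^k\le C\operatorname{av}m_j^k+o_P(n^{-1/2}), \tag{10}$$
$$\hat\tau-\tau^*=\Lambda^{-1}\operatorname{av}(\mathbb P_j-P_j)(F_*^1-\Pi_jF_*^2)+O_P(\operatorname{av}m_j)+o_P(n^{-1/2}). \tag{11}$$

*Proof* Consider the functions $F_*$, $\dot F_*$ and $\min(G,2^{-l}G^2)$, $0\le l\le\lceil\log_2n\rceil$. Let $D_j$ be $1/n$ plus the maximum of $|(\mathbb P_j-P_j)\phi|$ over these functions $\phi$. The conditional mean of $D_j^2$ is at most $CJ\log n/n$. Since $\nu<1/2$,
$$\max_jD_j=o_P(1),\qquad \operatorname{av}D_j^2=o_P(n^{-1/2}). \tag{12}$$

Put $y_j(u)=\mathbb P_jF(x_j^*+u)+A_ju$. Rounding $|u|$ up to the dyadic grid in (i) gives
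$$|\dot y_j(u)|\le C(|u|+D_j)\quad(|u|\le1),\qquad |y_j(0)|\le m_j+D_j. \tag{13}$$

Write $u_j=(u^1,u_j^2)=(\tau,a_j)-x_j^*$. By block elimination, (9) is equivalent to
$$u^1=\Lambda^{-1}\operatorname{av}\{y_j^1(u_j)-\Pi_jy_j^2(u_j)\},\qquad u_j^2=(A_j^{22})^{-1}\{y_j^2(u_j)-A_j^{21}u^1\}. \tag{14}$$
Substituting the first equation into the second gives a fixed-point equation $u=\mathcal Ly(u)$. Here $\mathcal L$ is linear and $|(\mathcal Ly)_j|\le C(|y_j|+\operatorname{av}|y|)$.

By (12) and (13), for small fixed $\rho$ and with probability tending to one, this map has Lipschitz constant at most $1/2$ on $\{\max_j|u_j|\le\rho\}$. It moves the origin by $o_P(1)$. Hence it has exactly one fixed point in that set, and $\max_j\delta_j=o_P(1)$.

At the fixed point, (13) gives
$$|y_j(u_j)-\mathbb P_jF_*|\le C(\delta_j+D_j)\delta_j, \tag{15}$$
which is $o_P(1)\delta_j$ uniformly in $j$. Therefore
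$$\delta_j\le C\{m_j+D_j+\operatorname{av}(m+D)\}+o_P(1)(\delta_j+\operatorname{av}\delta).$$
Averaging bounds $\operatorname{av}\delta$ by $C\operatorname{av}(m+D)$, after which the last term can be absorbed. Now (10) follows from Jensen's inequality and (12), since $D_j^k\le D_j^2$ when $D_j\le1$. In the same way, the average of (15) is at most $C\operatorname{av}(m_j^2+D_j^2)$. Inserting this in (14) gives (11). ∎

### A.2 Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1* Fix a block and a cube, and use monomials rescaled to the cube. Normalize sums by the block size times $h^q$. The expected Gram matrix has eigenvalues bounded above and below, and its entries have variance $O\{1/(nh^q)\}=O(h^{2s})$. The normalized inner products of the monomials with $\eta$ minus the Taylor polynomial of $\xi$ have mean square $O(h^{2s})$.

By Chebyshev's inequality, for $x\le2C_0$ the error of this fit at a point $v$ exceeds $x$ with probability at most $Ch^{2s}/x^2$. A coordinate of the median errs by more than $x$ only if $(K+1)/2$ independent fits do. This has probability at most $C(h^s/x)^{K+1}$. The final projection does not increase the error and bounds it by $2C_0$. Integrating the tail gives $E|\hat\xi(v)-\xi(v)|^k\le Ch^{sk}$ for every $v$. ∎

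*Proof of Theorem 1* We treat one rotation of the folds. Steps 1–3 allow the law to vary with $n$.

*Step 1: preliminaries.* Taylor expansion of $\alpha$ gives bounded vectors $a_j^*$ such that $|a_j^{*T}B-\alpha(U)^TX|\le CJ^{-s_\alpha}=o(n^{-1/2})$ on $I_j$. Let
$$\ell_j=(P_j|\hat\xi-\xi|^k)^{1/k}+J^{-s_\alpha}.$$
Since $P_j|\hat\xi-\xi|^k\le J\mathcal R_n=o_P(1)$,
$$\max_j\ell_j=o_P(1),\qquad \operatorname{av}\ell_j^k\le C\mathcal R_n+o(n^{-1/2}).$$

For any weight $w_0$ bounded away from zero and infinity, the matrices $P_j[w_0\{(Q^T,B^T)^T\}^{\otimes2}]$ satisfy condition (ii) of Lemma A.2. Indeed, $P_jw_0BB^T\succeq I/C$ by (C3) and (C4). The corresponding $\Lambda$ satisfies
$$b^T\Lambda b=\min_{a_1,\dots,a_J}E\,w_0(b^TQ-a_{j(U)}^TB)^2\ge|b|^2/C$$
by (C4). Condition (ii) is preserved by perturbations that are $o_P(1)$ uniformly in $j$.

*Step 2: the pilot.* The stationary equations of (3) have the form (9), with
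$$F=(\hat Q^T,B^T)^T\{Y-\mu(b^T\hat Q+a^TB)\}$$
and targets $(\gamma,a_j^*)$. Condition (i) holds with $G=C(1+|Y|)$, and $m_j\le C\ell_j$. The matrix $A_j$ is within $C\ell_j$ of the matrix in Step 1 with $w_0=\mu'(Z)$. So Lemma A.2 applies. By concavity the set of roots is convex, and the isolated root is thus the unique maximizer.

Put $\Delta=Z-\tilde Z$. On $I_j$ we have $|\Delta|\le C(|\hat\xi-\xi|+\delta_j+J^{-s_\alpha})$. By (10), $\tilde Z$ is bounded by a constant with probability tending to one, and
$$\max_jP_j|\Delta|^k=o_P(1),\qquad \operatorname{av}P_j|\Delta|^k\le C\mathcal R_n+o_P(n^{-1/2}). \tag{16}$$
Here and below, $P_j$ refers to $\mathcal D_3$.

Each $f_l$ is Lipschitz and $\tilde\beta$ is consistent, so $\bar f_l=Ef_l(\varepsilon)+o_P(1)$. By (8), $\tilde T-T=o_P(1)$. Hence $\tilde\kappa-\kappa^*=o_P(1)$.

*Step 3: the corrected equations.* System (6) has the form (9), with $\tau=(b,\kappa)$ and targets $(\gamma,\kappa^*,a_j^*)$. At the target, $R=\varepsilon+\Delta+u$, where $u$ is a function of $S$ and $|u|\le CJ^{-s_\alpha}$. Lemma A.1(ii) and (16) give
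$$\max_jm_j=o_P(1),\qquad \operatorname{av}m_j\le C\mathcal R_n+o_P(n^{-1/2}). \tag{17}$$

Functions in $\mathcal F$ grow at most linearly and have bounded derivatives of every positive order. Near the target, $F$ and its first derivatives are therefore bounded by $C(1+|Y|)(1+|e|)$, and its second derivatives by $C(1+|Y|)(1+|e|)^2$. So condition (i) holds with $G=C(1+|Y|)(1+|e|)$, for which $E(G^2\mid S)\le C$ by independence.

To compute $A_j$, consider the two terms of (5). Any parameter derivative of the first term is $Y-\mu(\tilde Z)$ times a function of $(S,e)$ bounded by $C(1+|e|)$. Since $E(Y\mid S,e)=\mu(Z)$, it contributes $O(P_j|\Delta|)$. In the second term, $H_1=R$ and $\partial H_i/\partial\kappa_l=f_i^{(l)}(R)$. Also $E(Q^\eta\mid S)=Q$. In the order $(b,\kappa,a)$, and uniformly in $j$, we obtain
$$A_j=\begin{pmatrix}P_jwQQ^T&0&P_jwQB^T\\ *&(P_j1)\,\Xi&*\\ P_jwBQ^T&0&P_jwBB^T\end{pmatrix}+o_P(1),$$
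where $w=w(Z)$ and the starred blocks are bounded.

On $I_j$, let $\check Q_J=Q-(P_jwQB^T)(P_jwBB^T)^{-1}B$, and put $\Sigma_J=E(w\check Q_J^{\otimes2})$. Then
$$\Lambda=\begin{pmatrix}\Sigma_J&0\\ *&\Xi\end{pmatrix}+o_P(1). \tag{18}$$
Step 1 and Lemma A.1(i) now give condition (ii).

The starting value is within $o_P(1)$ of the target. The selected root is therefore the one in Lemma A.2, with probability tending to one. The first term of (11) is $O_P(n^{-1/2})$ by Chebyshev's inequality. Together with (17), this proves (a).

*Step 4: the limit.* Fix the law. By (16), the continuity of $c_l$ and the Lipschitz property of $H_l$, the value of $\psi_1$ at the target is within $o_P(1)$ of $\psi$ in $L^2(P)$.

The vector $Q-\check Q_J$ is the weighted projection of $Q$ onto the space $\{a_{j(U)}^TB\}$. These spaces lie in $\{\phi(U)^TX:\phi\in L^2\}$ and approximate each of its elements as $J\to\infty$. Thus $\check Q_J\to\check Q$ in $L^2$, boundedly, and $\Sigma_J\to\Sigma$.

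By (18), the first $d+r$ coordinates of $\Lambda^{-1}(F_*^1-\Pi_{j(U)}F_*^2)$ are within $o_P(1)$ of $\Sigma^{-1}w\check Q\psi$ in $L^2(P)$. The latter has mean zero, because $E(\psi\mid S)=0$. Chebyshev's inequality, (11) and (17) show that the error of this rotation is the average of $\Sigma^{-1}w\check Q\psi$ over $\mathcal D_3$, plus $o_P(n^{-1/2})$. Averaging the rotations gives
$$\hat\gamma-\gamma=\frac1n\sum_{i=1}^n(\Sigma^{-1}w\check Q\psi)_i+o_P(n^{-1/2}), \tag{19}$$
and the central limit theorem applies.

As in (12), the binwise regression coefficients used in $\hat\Omega$ are uniformly within $o_P(1)$ of those in $\check Q_J$. The fitted $\psi_1$ differs from its value at the target by at most $CG\max_j\delta_j$. Hence the estimated summands $w\check Q\psi$ are within $o_P(1)$ of the true ones in empirical mean square, and the sample version of $\Sigma$ is consistent. The law of large numbers gives $\hat\Omega\xrightarrow{P}\Omega$.

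Finally, $\sum_lc_l(Z)H_l(\varepsilon;\kappa^*)$ has conditional mean $c_0(Z)$ given $S$. Therefore
$$E(\psi^2\mid S)\ge\operatorname{Var}(Y\mid S)/\mu'(Z)^2+E\varepsilon^2,$$
which gives positive definiteness. ∎

### A.3 Proofs of Theorems 2 and 3

*Proof of Theorem 2* Part (a) follows from Proposition 1 and Theorem 1, because $sk/(2s+q)\ge1/2$ is equivalent to $2s(k-1)\ge q$, and likewise for strict inequalities. Tightness along every sequence of laws is equivalent to uniform tightness.

For (b) we use a version of the method of Lepski (1990). Let $\mathcal P_l=\mathcal P(1/l,1+1/l,l)$. By (a), there are estimators $\hat\gamma_l$, constants $A_l$ and strictly increasing integers $n_l$ with the following property. For $n\ge n_l$ and every law in $\mathcal P_l$, the closed ball of radius $A_l/\sqrt n$ about $\hat\gamma_l$ misses $\gamma$ with probability at most $2^{-l}$.

Let $l(n)=\max\{l:n_l\le n\}$. Find the smallest $l$ such that the balls numbered $l,\dots,l(n)$ intersect, and report the point of least norm in the intersection.

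A given class is contained in $\mathcal P_l$ for all large $l$. For such $l\le l(n)$, the balls numbered $l,\dots,l(n)$ all contain $\gamma$ with probability at least $1-2^{1-l}$. On this event the error is at most $2A_l/\sqrt n$. ∎

*Proof of Theorem 3* At $b=\gamma$, the value of (7) is $O_P(1/n)+|\mathcal A|p_\lambda(\infty)=o_P(1)$. So every minimizer is consistent, and its coordinates in $\mathcal A$ lie in the flat part of the penalty with probability tending to one. The same comparison then shows that the quadratic term is $O_P(1/n)$ at the minimizer.

Hence both the gradient of that term and the coordinates outside $\mathcal A$ are $O_P(n^{-1/2})=o_P(\lambda)$. A nonzero coordinate in $(-\lambda,\lambda)$ would require a partial derivative of absolute value $\lambda$, so these coordinates vanish. Thus $\hat\gamma_\lambda$ is the generalized least squares estimator supported on $\mathcal A$, which has the stated limit.

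By (19), the estimator in the reduced model has covariance $\Gamma\Omega\Gamma^T$, where $\Gamma=\Sigma_{\mathcal{AA}}^{-1}\Sigma_{\mathcal A\cdot}$. The columns of $\Gamma$ indexed by $\mathcal A$ form the identity matrix. The comparison therefore follows from the Gauss–Markov theorem. ∎

### A.4 Proofs of Theorems 4 and 5

In both proofs, $U$ and $V$ are uniform, the coordinates of $W$ and $X$ are symmetric signs, and all of these are independent. We take $Y$ binary, $\theta=0$, $\alpha=0$, and $\beta,\xi\in[1,2]$. Then (C2)–(C4) hold for large $C_0$.

We use Le Cam's bound. If two mixtures of sample laws, with $\beta=\beta_0$ and $\beta=\beta_1$, are at total variation distance TV, then every estimator satisfies
$$\sup_PP(|\hat\beta-\beta|\ge|\beta_1-\beta_0|/2)\ge(1-\mathrm{TV})/2. \tag{20}$$
The use of priors with matched moments follows Lepski et al. (1999) and Cai and Low (2011).

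*Proof of Theorem 4*

*Step 1: the link.* Let $\varrho(x)=x^k\sin(\log x)$ for $x>0$, and $\varrho(x)=0$ otherwise. Since $|\varrho^{(l)}(x)|\le Cx^{k-l}$ for $x>0$ and $l\le N+1$, this function is locally $k$-Hölder. Take a smooth, compactly supported $\chi$ equal to one on $[0,2]$. Put
$$\vartheta(z)=z+c\chi(z)\varrho(z-1),\qquad \mu=\Phi\circ\vartheta,$$
where $\Phi$ is the standard normal distribution function and $c>0$ is so small that $\vartheta'\ge1/2$. Then (C1) holds.

Let $e\sim N(0,1)$. Write $Y=1\{Y^*>0\}$ with $Y^*\mid S\sim N(\vartheta(\beta\xi),1)$. It suffices to bound TV when $Y^*$ is observed.

*Step 2: scales.* For small $\zeta>0$, choose $\delta$ to be an integer power of $\exp(-2\pi)$ and $1/h$ to be an integer, with
$$\delta\asymp n^{-(1-\zeta)/(2k)},\qquad h^{-q}\asymp n^{1+\zeta}\delta^2,\qquad \lambda=n^{-2\zeta}.$$
At $\zeta=0$, the exponent of $n$ in $\delta/(\lambda h)^s$ is $-1/(2k)+s(k-1)/(kq)<0$. We can therefore fix $\zeta$ so that $\delta/(\lambda h)^s\to0$ and $nh^q$ grows like a positive power of $n$. Fix an integer $K\ge2/\zeta$.

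*Step 3: priors.* The functions $u^i\varrho(u)^l$, $i+l\le K$, are linearly independent on $[1,2]$. Otherwise a nontrivial relation $P(u,\varrho(u))=0$ would extend to $(0,\infty)$ by analyticity. After dividing by a power of $\varrho$, we may assume $P(u,0)\not\equiv0$. But this polynomial vanishes at the infinitely many positive zeros of $\varrho$, a contradiction.

So there is a finite subset of $[1,2]$ on which the evaluation matrix of these functions is square and nonsingular. Let $\pi_0$ be uniform on this set.

Put $\beta_0=1$, $\beta_1=1+c\sigma\delta^k$ and $y_i(x)=\vartheta\{\beta_i(1+x)\}-1$. For $x=\delta u$ and large $n$, the identity $\varrho(\delta u)=\delta^k\varrho(u)$ gives
$$y_0(x)=x+c\delta^k\varrho(u),\qquad y_1(x)=x+c\delta^k\varrho_1(u),$$
where
$$\varrho_1(u)=\sigma(1+\delta u)+\varrho\{u+c\sigma\delta^{k-1}(1+\delta u)\}=\varrho(u)+O(\sigma)$$
uniformly in $\delta\le1$.

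Take $\sigma>0$ small and fixed. The perturbed evaluation matrix is then nonsingular, and there are positive weights $\pi_1$ on the same set with
$$\int u^i\varrho_1^l\,d\pi_1=\int u^i\varrho^l\,d\pi_0\qquad(i+l\le K).$$
These weights sum to one. By a linear change of variables, $(x,y_0(x))$ under $\pi_0$ and $(x,y_1(x))$ under $\pi_1$ have the same moments up to degree $K$.

Divide $[0,1]^q$ into cubes of side $h$. In cube $j$, take a smooth bump $0\le\varphi_j\le1$ that equals one outside a fraction $O(\lambda)$ of the cube and has $l$th derivatives $O\{(\lambda h)^{-l}\}$. Under hypothesis $i$, set
$$\beta=\beta_i,\qquad \xi=1+\sum_jx_j\varphi_j,$$
with the $x_j/\delta$ drawn independently from $\pi_i$. The $s$-Hölder norm of $\xi-1$ is $O\{\delta/(\lambda h)^s\}\to0$, so (C5) holds.

*Step 4: total variation.* In cube $j$, replace the mean of $Y^*$ by $1+\varphi_j(V)y_i(x_j)$. This changes nothing where $\varphi_j=1$, and changes the mean by $O(\delta^k)$ elsewhere. For each draw of the $x_j$, the Kullback–Leibler divergence between the two sample laws is $O(n\lambda\delta^{2k})=O(n^{-\zeta})$. By Pinsker's inequality, we may work with the modified laws.

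Condition on the covariates. The cubes are then independent. Cube $j$ has a sufficient statistic distributed as $N_2\{\sqrt{n_j}\,(x_j,y_i(x_j)),I\}$, where $n_j$ is the sample sum of $\varphi_j(V)^2$. By Chernoff's bound, all $n_j\le2nh^q$ with probability tending to one. The means then have norm at most $\rho=Cn^{-\zeta/2}$.

Let $g_0,g_1$ be the two mixture densities of this statistic, $\varpi$ the difference of the mixing laws of its mean, and $\phi_2$ the standard bivariate normal density. Since the moments agree up to degree $K$,
$$\Big(\int|g_0-g_1|\Big)^2\le\int\frac{(g_0-g_1)^2}{\phi_2}=\iint\exp(v^Tv')\,d\varpi(v)\,d\varpi(v')\le4\sum_{l>K}\frac{\rho^{2l}}{l!}.$$
There are at most $n$ cubes, so $\mathrm{TV}\le Cn^{1-\zeta(K+1)/2}+o(1)\to0$. Since $\beta_1-\beta_0\asymp n^{-1/2+\zeta/2}$, (20) proves the theorem with $\zeta_0=\zeta/3$. ∎

*Proof of Theorem 5* Sufficiency follows from Theorem 2(b). For necessity, suppose that $\omega(x)$ is not $O(x^s)$ for any $s>0$.

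*Step 1: the error law.* Let $e$ have density
$$f_e(x)\propto\int_{-1}^1\Big\{\frac{\sin(x+y)}{x+y}\Big\}^4dy.$$
This density is symmetric and $f_e(x)\asymp(1+|x|)^{-4}$, so its variance is finite. It extends to an entire function. From $|\sin z/z|\le C\exp(|\operatorname{Im}z|)/(1+|z|)$ we obtain
$$|f_e(x-z)|\le C(1+|z|)^4\exp(4|\operatorname{Im}z|)f_e(x),\qquad x\in\mathbb R,\ z\in\mathbb C. \tag{21}$$

Given $\xi=z$, the density of $(Y,\eta)$ is
$$g(\beta,z)=\mu(\beta z)^y\{1-\mu(\beta z)\}^{1-y}f_e(\eta-z).$$
Put $g_*=g(1,1)$. By (21) and Cauchy's estimates, each partial derivative of $g$ in $(\beta,z)$ is bounded near $(1,1)$ by a multiple of $g_*$. With derivatives taken at $(1,1)$, define
$$\dot\ell=\partial_\beta g/g_*,\qquad \ell_l=\partial_z^lg/(l!\,g_*),\quad l\ge1.$$
All these functions have mean zero under $g_*$.

*Step 2: $\dot\ell$ lies in the closed span of the $\ell_l$ in $L^2(g_*)$.* Let $\phi\in L^2(g_*)$ have mean zero and be orthogonal to every $\ell_l$. By (21), the functions
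$$G_y(z)=\int\phi(y,\eta)f_e(\eta-z)\,d\eta,\qquad y=0,1,$$
are entire. The real analytic function $\mu G_1+(1-\mu)G_0$ vanishes to infinite order at $1$, so it vanishes on $\mathbb R$.

Suppose one of $G_0,G_1$ is not identically zero. Then neither is, and $\operatorname{logit}\mu=\log|G_0|-\log|G_1|$ almost everywhere. By (21), the functions $G_y(z)\exp(4\mathrm iz)/(z+\mathrm i)^4$ are bounded in the upper half-plane. A nonzero bounded analytic function $G$ there satisfies
$$\int\frac{|\log|G(x)||}{1+x^2}\,dx<\infty$$
(Garnett 1981, Chap. II). Hence $\operatorname{logit}\mu(x)/(1+x^2)$ would be integrable. This is false, since $\operatorname{logit}\mu(x)\ge x$ for large $x$ for each of the three links.

So $G_0=G_1=0$, and $\int\phi\,\dot\ell\,g_*=\mu'(1)\{G_1(1)-G_0(1)\}=0$. This proves the claim.

*Step 3: two mixtures.* Fix $A>0$. Choose $K\ge1$ and $b_1,\dots,b_K$ such that
$$\Big\|\dot\ell+\sum_{l\le K}b_l\ell_l\Big\|_{L^2(g_*)}\le\frac1{4A}.$$
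Put $\sigma=2A/\sqrt n$ and $\delta=n^{-1/(2K+1)}$, so that $\delta^{K+1}\ll\sigma\ll\delta^K$.

Let $\pi_0$ be uniform on $\{l\delta/K:0\le l\le K\}$. For large $n$, inverting a Vandermonde matrix gives a probability $\pi_1$ on the same points with $\int x^l\,d(\pi_1-\pi_0)=\sigma b_l$ for $1\le l\le K$. Set
$$\bar g_0=\int g(1,1+x)\,d\pi_0(x),\qquad \bar g_1=\int g(1+\sigma,1+x)\,d\pi_1(x).$$
By Taylor expansion, uniformly in $(y,\eta)$, we have $\bar g_0/g_*\to1$ and
$$\frac{\bar g_1-\bar g_0}{g_*}=\sigma\Big(\dot\ell+\sum_{l\le K}b_l\ell_l\Big)+O(\sigma^2+\sigma\delta+\delta^{K+1}).$$
The remainder is $o(n^{-1/2})$, so $\limsup n\chi^2(\bar g_1,\bar g_0)\le1/4$. The $n$-fold products are therefore at total variation distance at most $\frac12\{\exp(1/4)-1\}^{1/2}+o(1)$, which is below $1/3$ for large $n$.

*Step 4: embedding in the model.* Divide $[0,1]^q$ into cubes of side $n^{-3}$. Let $\varphi_j(v)$ be the minimum of $1$ and $n^5$ times the distance from $v$ to the complement of cube $j$. Under hypothesis $i\in\{0,1\}$, set $\beta=1+i\sigma$ and $\xi=1+\sum_jx_j\varphi_j$, with the $x_j$ drawn independently from $\pi_i$. Then
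$$|\xi(v)-\xi(v')|\le\delta\min(1,n^5|v-v'|).$$
By concavity and monotonicity, this is at most $\omega(|v-v'|)$ whenever $\omega(n^{-5})\ge\delta$. That inequality holds for infinitely many $n$, since otherwise $\omega(x)=O(x^{1/(10K+5)})$.

With probability $1-O(1/n)$, the sample values of $V$ fall in distinct cubes, at points where the bumps equal one. On this event, given the covariates, the pairs $(Y,\eta)$ are independent with density $\bar g_i$. So $\mathrm{TV}\le1/2$ for large $n$.

By (20), every estimator satisfies
$$\limsup_{n\to\infty}\sup_{P\in\mathcal P_\omega}P(\sqrt n|\hat\beta-\beta|\ge A)\ge1/4.$$
Since $A$ is arbitrary, no estimator is root-$n$ consistent over $\mathcal P_\omega$. ∎
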